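\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Finite-Sample Guarantee for\\
Distributionally Robust Data-Driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample cost and constraint guarantee of
Urkmez and Heshmati-Alamdari for distributionally robust data-driven predictive
control. The hypotheses are theirs: an observable linear system with i.i.d.\
noise, a long enough past window, a high-probability bound on the predictor
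error, convex Lipschitz output cost and constraint functions, and a finite
disturbance moment of order $q>r$, where $r\ge1$ is the Wasserstein order. The
original proof uses Wasserstein duality and the Fournier--Guillin convergence
theorem. We use neither. We build each sample one binary digit at a time and
observe that a convex function has monotone slopes along every grid line. The
only outside tools are textbook inequalities. The proof covers all $q>r$,
including the critical orders left out of the Fournier--Guillin rates. It does
not show that the Wasserstein ball contains the true distribution, a step that
turns out to be unnecessary.
\end{abstract}

\section{Introduction}

Direct Data-Driven Predictive Control (DDPC) computes inputs from Hankel
matrices of recorded trajectories \cite{deepc}. For noisy data, two developments
are relevant here. One relates DDPC to the least-squares predictor of Subspace
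Predictive Control (SPC) \cite{bridging}, and the other protects the controller
against a Wasserstein ball of distributions \cite{coulson,micheli}. Urkmez and
Heshmati-Alamdari \cite{UH} combine the two using a single offline trajectory.
Their main result \cite[Theorem~3]{UH} gives a radius for which, with high
probability, the computed objective bounds the true expected cost and a
Conditional Value-at-Risk (CVaR) constraint holds for the true output.

The proof in \cite{UH}, which is the only one we know of, places the true
distribution inside the ball. It uses duality \cite{gaokleywegt,coulson} and a
predictor-error lemma from \cite{micheli}, and its main ingredient is the theorem
of Fournier and Guillin for $\rho$-mixing sequences \cite[Theorem~14]{FG}.
Following \cite{DSS}, the rates in \cite{FG} are proved by constructing a
multiscale coupling on a cube, gluing such couplings over infinitely many annuli,
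and estimating a double series in several regimes. A critical moment order is
excluded in each regime. Shorter arguments are known for compactly supported
distributions \cite{kloeckner,divol}, while the recent treatment of unbounded
ones in \cite{DFM} still combines dyadic transport with a decomposition of the
support.

It is also known that performance can be certified by a uniform bound over the
loss functions, without covering the true distribution by a Wasserstein ball.
This is done in \cite{gao} under transportation inequalities and in \cite{fang}
for compact decision sets. We borrow this viewpoint. We also borrow dyadic
decomposition from \cite{dudley}, applied to test functions as in
\cite{kloeckner}, and the principle that convex Lipschitz functions form a much
smaller class than Lipschitz functions. On bounded domains, that principle is
quantified by the entropy bounds of \cite{bronshtein,GS}, which are sharper than
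what we need and are not used below.

This note makes three contributions, all under the hypotheses of \cite{UH}
(Assumptions~\ref{as:obs}--\ref{as:est} below). (i) We reduce both guarantees, in
a few lines, to one deviation over convex Lipschitz functions. (ii) We bound this
deviation by a single sum over binary digits, with no couplings, annuli, mixing
coefficients or covering numbers. (iii) We deduce \cite[Theorem~3]{UH} for all
$q>r\ge1$, and show that the factor $\alpha^{-1/r}$ in its radius can be lowered
to $\alpha^{-1/q}$, where $\alpha$ is the risk level.

\subsection{Notation}
The symbol $\|\cdot\|_r$ stands for the $\ell_r$-norm and the induced matrix
norm, and $\|X\|_{L^q}:=(\E|X|^q)^{1/q}$ for a real random variable $X$. Standard
basis vectors are denoted by $e_i$, the pseudoinverse by $M^\dagger$, and the
positive part by $(\cdot)_+$. The letter $c$ denotes constants that depend only
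on the dimension $d$ and the moment order $q$, and may change between
occurrences.

\section{Problem Formulation}

The setting is that of \cite{UH}. The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $y_k\in\R^p$ and i.i.d.\ noise pairs
$(w_k,v_k)$. A window of $L=T_p+T_f$ time steps is split into stacked past
signals $u_p,y_p$ of length $T_p$ and future signals $u_f,y_f$ of length $T_f$.
Put $d:=pT_f$ and $m_f:=[\,u_p^\top\ y_p^\top\ u_f^\top\,]^\top$.

\begin{Assumption}\label{as:obs}
We have $T_p\ge n$, and $(A,C)$ is observable.
\end{Assumption}

The observability matrix of depth $T_p$ then has a left inverse. Using it to
eliminate the state at the start of the window gives
\begin{equation}\label{eq:pred}
y_f=Km_f+\xi_f,
\end{equation}
where $K$ is a fixed matrix and $\xi_f\in\R^d$ is a fixed linear function of the
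noise in the window. As in \cite{UH}, the true output distribution
$\PP_{y_f|m_f}$ is the law of $Km_f+\xi_f$ with the vector $m_f$ held fixed.

An offline trajectory of length $T$ contains $N=T-L+1$ windows. Their signals
form the columns of the Hankel matrices $U_p,Y_p,U_f,Y_f$. Let
\[
M:=[\,U_p^\top\ Y_p^\top\ U_f^\top\,]^\top,\qquad
P:=M^\dagger M,\qquad \hat K:=Y_fM^\dagger,
\]
so that $\hat K$ is the SPC predictor. For the $i$-th window, \eqref{eq:pred}
reads
\begin{equation}\label{eq:data}
Y_fe_i=KMe_i+\xi_i .
\end{equation}
Each $\xi_i$ has the law of $\xi_f$ and depends only on the noise at times
$i,\dots,i+L-1$. Probabilities $\PP$ refer to the offline data.

\subsection{Distributionally Robust Controller}

Let $f_1$ be the input cost, $f_2$ the output cost, $h$ the constraint function,
$\mathcal U$ the set of admissible inputs, and $\beta\in(0,1)$. Writing
$\hat y_i:=Y_fg+Y_f(I-P)e_i$, the controller of \cite{UH} solves
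\begin{subequations}\label{eq:ddpc}
\begin{align}
\min_{g,\tau,s_i}\quad
&\hat J(g):=f_1(U_fg)+\frac1N\sum_{i=1}^Nf_2(\hat y_i)+L_{\rm obj}\,\varepsilon\\
\text{s.t.}\quad
&U_pg=u_p,\quad Y_pg=y_p,\quad (I-P)g=0,\quad U_fg\in\mathcal U,\\
&L_{\rm con}\,\varepsilon+\frac1N\sum_{i=1}^Ns_i\le\tau\beta,\qquad
s_i\ge\big(\tau+h(\hat y_i)\big)_+\quad(1\le i\le N).\label{eq:slack}
\end{align}
\end{subequations}
A feasible $g$ selects $u_f=U_fg$, so $m_f=Mg$. The next assumption collects the
hypotheses of \cite[Theorem~1 and Lemma~2]{UH}, on which the main theorem there
rests.

\begin{Assumption}\label{as:reg}
Fix $1\le r<q<\infty$. The functions $f_2,h:\R^d\to\R$ are convex and have
Lipschitz constants $L_{\rm obj},L_{\rm con}>0$ for $\|\cdot\|_r$. Moreover,
$\mu_q:=(\E\|\xi_f\|_r^q)^{1/q}<\infty$.
\end{Assumption}

With $y_f\sim\PP_{y_f|m_f}$, the two inequalities to be guaranteed are
\begin{equation}\label{eq:goal}
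\begin{aligned}
J(g)&:=f_1(U_fg)+\E f_2(y_f)\le\hat J(g),\\
\mathrm{CVaR}^{1-\beta}_{\PP_{y_f|m_f}}\big(h(y_f)\big)
&:=\inf_{t\in\R}\Big\{t+\tfrac1\beta\,\E\big(h(y_f)-t\big)_+\Big\}\le0 .
\end{aligned}
\end{equation}

\subsection{Radius Construction}

\begin{Assumption}\label{as:est}
For $\alpha\in(0,1)$, the number $\gamma(\alpha)>0$ satisfies
$\PP\{\|K-\hat K\|_r>\gamma(\alpha)\}\le\alpha$.
\end{Assumption}

Throughout, the radius in \eqref{eq:ddpc} has the form
\begin{equation}\label{eq:radius}
\varepsilon=\varepsilon_1\Psi_N^{1/r}+\varepsilon_2,\qquad
\Psi_N:=\frac1N\sum_{i=1}^N\|Me_i-m_f\|_r^r .
\end{equation}
The choice made in \cite{UH} is
\begin{equation}\label{eq:choice}
\varepsilon_1=\gamma(\alpha/2),\qquad \varepsilon_2=(2\gamma_N/\alpha)^{1/r},
\end{equation}
where, for an unspecified constant $C_0$ independent of $N$ and $\alpha$,
\begin{equation}\label{eq:gamma}
\gamma_N:=C_0\begin{cases}
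N^{-1/2}+N^{-(q-r)/q},&r>d/2,\\
N^{-1/2}\log(1+N)+N^{-(q-r)/q},&r=d/2,\\
N^{-r/d}+N^{-(q-r)/q},&r<d/2.
\end{cases}
\end{equation}

\section{Main Results}

\subsection{Deterministic Reduction}

Let $\F$ be the set of convex functions $\phi:\R^d\to\R$ that vanish at the
origin and are $1$-Lipschitz for $\|\cdot\|_r$. Define
\[
\Delta_N:=\sup_{\phi\in\F}\Big|\frac1N\sum_{i=1}^N\phi(\xi_i)-\E\phi(\xi_f)\Big| .
\]
This is a Lipschitz function of the samples, hence measurable. As in
\cite{micheli,UH}, we treat predictor error and sampling error separately.

\begin{Lemma}\label{lem:det}
Let Assumptions~\ref{as:obs} and~\ref{as:reg} hold. If
$\|K-\hat K\|_r\le\varepsilon_1$ and $\Delta_N\le\varepsilon_2$, then every
feasible point of \eqref{eq:ddpc} satisfies \eqref{eq:goal}.
\end{Lemma}

\begin{proof}
Since $g=Pg$, we have $Y_fg=\hat Km_f$, so
$\hat y_i=\hat K(m_f-Me_i)+Y_fe_i$. By \eqref{eq:data},
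\[
Km_f+\xi_i-\hat y_i=(K-\hat K)(m_f-Me_i).
\]
By Jensen's inequality, the average $r$-norm of these vectors is at most
$\varepsilon_1\Psi_N^{1/r}$. If $\psi$ is convex and $1$-Lipschitz, then
$\psi(Km_f+\cdot)-\psi(Km_f)\in\F$, and therefore
\[
\E\psi(y_f)\le\frac1N\sum_{i=1}^N\psi(Km_f+\xi_i)+\varepsilon_2
\le\frac1N\sum_{i=1}^N\psi(\hat y_i)+\varepsilon .
\]
Taking $\psi=f_2/L_{\rm obj}$ gives the cost bound. Taking
$\psi=(\tau+h)_+/L_{\rm con}$ and using \eqref{eq:slack} gives
$\E(\tau+h(y_f))_+\le\tau\beta$. The CVaR bound follows with $t=-\tau$.
\end{proof}

\subsection{Finite-Sample Guarantee}

It remains to bound $\Delta_N$. Set
\[
a:=\min\Big\{\frac12,\ \frac1d,\ 1-\frac1q\Big\},\qquad
\lambda_N:=\begin{cases}\log(1+N),&d=2\text{ and }q\ge2,\\ 1,&\text{otherwise.}\end{cases}
\]

\begin{Lemma}\label{lem:dev}
Under Assumptions~\ref{as:obs} and~\ref{as:reg}, there is a constant $c=c(d,q)$
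such that, for all $N\ge1$,
\[
\|\Delta_N\|_{L^q}\le\eta_N:=c\,\mu_q\,\lambda_N\,(L/N)^{a}.
\]
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:dev}.
\end{proof}

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:obs}--\ref{as:est} hold. There is a constant $C_0$,
depending only on $d,q,r,L,\mu_q$, with the following property. Let $N\ge1$ and
$\alpha\in(0,1)$, and use the radius \eqref{eq:radius}--\eqref{eq:gamma}. Then,
with probability at least $1-\alpha$,
\[
J(g)\le\hat J(g)\qquad\text{and}\qquad
\mathrm{CVaR}^{1-\beta}_{\PP_{y_f|m_f}}\big(h(y_f)\big)\le0
\]
hold simultaneously for all $(u_p,y_p)$ and all feasible points of
\eqref{eq:ddpc}. The same is true if $\varepsilon_2$ is lowered to
$(2/\alpha)^{1/q}\eta_N$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:dev} and Markov's inequality,
$\PP\{\Delta_N>(2/\alpha)^{1/q}\eta_N\}\le\alpha/2$. By Assumption~\ref{as:est},
$\PP\{\|K-\hat K\|_r>\varepsilon_1\}\le\alpha/2$. Outside these two events,
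Lemma~\ref{lem:det} applies for every $\varepsilon_2\ge(2/\alpha)^{1/q}\eta_N$.

Since $q>r$, the choice \eqref{eq:choice} qualifies once $\eta_N^r\le\gamma_N$.
This holds for all $N$ when $C_0$ is large enough. Indeed, if $\lambda_N=1$, it
follows from $ar\ge\min\{1/2,\,r/d,\,1-r/q\}$. Otherwise $d=2$ and $a=1/2$, and
$(\lambda_NN^{-a})^r$ equals $N^{-1/2}\log(1+N)$ for $r=1$ and is $O(N^{-1/2})$
for $r>1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~3]{UH}, and nothing is lost in the
constant. Let $W$ be the $r$-Wasserstein distance between the law of $\xi_f$ and
the empirical law of the $\xi_i$. In \cite[Lemma~2]{UH}, $C_0$ is introduced as a
constant for which $\E W^r\le\gamma_N$. For $\phi\in\F$ and any random vectors
$X,Y$ we have $|\E\phi(X)-\E\phi(Y)|\le(\E\|X-Y\|_r^r)^{1/r}$, so $\Delta_N\le W$.
By Markov's inequality and Lemma~\ref{lem:det}, any such constant is admissible
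here too. We make no claim that $W\le\varepsilon_2$.
\end{remark}

\section{Analytical Example}

At a critical moment order, the route through $W$ can fail. Take a scalar plant
with $A=D=0$, $B=C=1$, $v_k=0$ and $T_p=T_f=1$, so that $d=1$ and $\xi_i=w_i$. Let
$w_k\ge0$ have a distribution function $F$ with $1-F(t)=(t\log t)^{-2}$ for
$t\ge e$. Its second moment is finite, so we may take $r=1$ and $q=2$, which
gives $\gamma_N=2C_0N^{-1/2}$. Here $W=\int|F_N-F|$, where $F_N$ is the empirical
distribution function. Fatou's lemma and the central limit theorem yield
\[
\liminf_{N\to\infty}\sqrt N\,\E W\ \ge\ \sqrt{2/\pi}\int_e^\infty\sqrt{F(t)(1-F(t))}\,dt=\infty,
\]
an obstruction known from \cite{BGM}. Thus no constant makes
\cite[Lemma~2]{UH} true for this plant. Lemma~\ref{lem:dev} still gives
$\|\Delta_N\|_{L^2}=O(N^{-1/2})$, so the guarantee itself holds at the rate stated
in \cite{UH}.

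\section{Conclusion}

Under the hypotheses of \cite{UH}, the cost and CVaR guarantees require only a
bound on the predictor error and a deviation bound for convex Lipschitz
functions. Monotonicity of slopes gives the latter by an elementary argument, for
every moment order $q>r$. We have not tried to optimize the exponent $a$ or the
logarithm in dimension two.

\appendix

\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the
data. For $\omega\in\R^\ell$, put $S_k:=\sum_{i\le k}\sigma_i\omega_i$. For $q>1$,
the inequalities of Doob and Khintchine (see, e.g., \cite{chow}) state that
\[
\big\|\max_{k\le\ell}|S_k|\big\|_{L^q}\le\tfrac{q}{q-1}\|S_\ell\|_{L^q}
\qquad\text{and}\qquad \|S_\ell\|_{L^q}\le c\|\omega\|_2 .
\]
If $-1\le t_1\le\dots\le t_\ell\le1$, then
$\sum_i\sigma_i\omega_it_i=S_\ell t_\ell-\sum_{k<\ell}S_k(t_{k+1}-t_k)$ has
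modulus at most $3\max_k|S_k|$. Hence
\begin{equation}\label{eq:mono}
\Big\|\sup_{-1\le t_1\le\dots\le t_\ell\le1}\Big|\sum_{i=1}^\ell\sigma_i\omega_it_i\Big|\Big\|_{L^q}
\le c\|\omega\|_2 .
\end{equation}
We apply this with the $t_i$ equal to slopes of a convex function. Let
$\kappa:=1/(1-a)$, so that $1<\kappa\le\min\{2,q\}$.

\begin{Lemma}\label{lem:signs}
For any points $\zeta_1,\dots,\zeta_\ell\in\R^d$ with $\ell\le N$,
\[
R:=\Big\|\sup_{\phi\in\F}\Big|\sum_{i=1}^\ell\sigma_i\phi(\zeta_i)\Big|\Big\|_{L^q}
\le c\,\lambda_N\Big(\sum_{i=1}^\ell\|\zeta_i\|_\infty^\kappa\Big)^{1/\kappa}.
\]
\end{Lemma}

\begin{proof}
Points at the origin can be discarded. Since $\F$ is invariant under
$\phi\mapsto\phi(\rho\,\cdot)/\rho$ for $\rho>0$, we may rescale so that
$\sum_i\|\zeta_i\|_\infty^\kappa=1$. If $d=1$, list the points in increasing
order. The slopes $t_i=\phi(\zeta_i)/\zeta_i$ are then nondecreasing and lie in
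$[-1,1]$, so \eqref{eq:mono} gives $R\le c(\sum_i\zeta_i^2)^{1/2}\le c$. From now
on, $d\ge2$.

\smallskip
\emph{Adding one digit at a time.} All coordinates lie in $[-1,1]$. Fix binary
expansions
\[
\zeta_{ij}=\sum_{k\ge1}2^{-k}b_{ijk},\qquad b_{ijk}\in\{0,\operatorname{sign}\zeta_{ij}\}.
\]
Start all points at the origin. For $k=1,2,\dots$, and for $j=1,\dots,d$ within
each $k$, let step $(k,j)$ add $2^{-k}b_{ijk}e_j$ to the $i$-th point, for every
$i$. That point converges to $\zeta_i$, so $\phi(\zeta_i)$ is the sum of the
increments of $\phi$ along its path.

Fix a step and write $\delta=2^{-k}$. Each point that moves crosses one edge of
the grid $\delta\Z^d$, on a line parallel to $e_j$. Index these lines by
$z\in\Z^{d-1}$, where $\delta z$ lists the other coordinates, and let $N_z$ be the
number of points that move on line $z$. Order these points by the position of the
edge they cross; this order depends on neither $\phi$ nor the signs. The increment
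for point $i$ is $\delta b_{ijk}t_i$, where $t_i\in[-1,1]$ is the slope of $\phi$
across its edge in the direction $e_j$. By convexity, the $t_i$ are nondecreasing.
So \eqref{eq:mono} bounds the contribution of the whole line by
$c\,\delta\sqrt{N_z}$, and the triangle inequality gives
\begin{equation}\label{eq:sum}
R\le c\sum_{k\ge1}\sum_{j=1}^dV_{kj},\qquad V_{kj}:=\delta\sum_z\sqrt{N_z}.
\end{equation}

\emph{Counting the moving points.} Let $\langle z\rangle:=\max\{1,\|z\|_\infty\}$.
If point $i$ moves on line $z$, then $\|\zeta_i\|_\infty\ge\delta\langle z\rangle$,
because $b_{ijk}\ne0$ and no coordinate decreases in modulus along the path. The
normalization therefore gives
$\sum_zN_z\langle z\rangle^\kappa\le\delta^{-\kappa}$. For $\theta\in[1/2,1)$ we
have $\sqrt{N_z}\le N_z^\theta$, since $N_z$ is an integer. By H\"older's
inequality,
\begin{equation}\label{eq:holder}
V_{kj}\le\delta\sum_z\big(N_z\langle z\rangle^\kappa\big)^\theta\langle z\rangle^{-\kappa\theta}
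\le\delta^{1-\kappa\theta}\Big(\sum_{z\in\Z^{d-1}}\langle z\rangle^{-\kappa\theta/(1-\theta)}\Big)^{1-\theta}.
\end{equation}
The last series converges when $\kappa\theta/(1-\theta)>d-1$. At
$\theta=1/\kappa$ this exponent equals $1/a\ge d$, so there is room to spare.

If $\kappa<2$, take $\theta\ge1/2$ slightly below $1/\kappa$. Then
$V_{kj}\le c\,2^{-k(1-\kappa\theta)}$, and summing the geometric series in
\eqref{eq:sum} gives $R\le c$. If $\kappa=2$, then $d=2$ and $q\ge2$. Here
\eqref{eq:holder} with $\theta=1/2$ gives $V_{kj}\le c$. Also $V_{kj}\le N2^{-k}$,
so \eqref{eq:sum} gives $R\le c\log(1+N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We use two standard devices, splitting into independent subsequences
\cite{hoeffding} and symmetrization \cite{vdVW}. Partition $\{1,\dots,N\}$ into
its residue classes $G$ modulo $L$. Within a class the noise windows are disjoint,
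so $(\xi_i)_{i\in G}$ is i.i.d. Let $(\xi_i')_{i\in G}$ be an independent copy.
Jensen's inequality, and the fact that exchanging $\xi_i$ with $\xi_i'$ preserves
the joint law, give
\[
\Big\|\sup_{\phi\in\F}\Big|\sum_{i\in G}\big(\phi(\xi_i)-\E\phi(\xi_f)\big)\Big|\Big\|_{L^q}
\le\Big\|\sup_{\phi\in\F}\Big|\sum_{i\in G}\sigma_i\big(\phi(\xi_i)-\phi(\xi_i')\big)\Big|\Big\|_{L^q}
\le2\Big\|\sup_{\phi\in\F}\Big|\sum_{i\in G}\sigma_i\phi(\xi_i)\Big|\Big\|_{L^q}.
\]
Apply Lemma~\ref{lem:signs} conditionally on the samples, and then the triangle
inequality in $L^{q/\kappa}$. The right-hand side is at most
\[
c\,\lambda_N\Big\|\sum_{i\in G}\|\xi_i\|_\infty^\kappa\Big\|_{L^{q/\kappa}}^{1/\kappa}
\le c\,\lambda_N\,\mu_q\,|G|^{1-a}.
\]
There are at most $L$ classes, so $\sum_G|G|^{1-a}\le L^aN^{1-a}$ by concavity.
Summing over the classes and dividing by $N$ proves the lemma.
\end{proof}

\end{document}
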